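\documentclass[10pt,letterpaper]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite,hyperref}

\newcommand{\ee}{\epsilon}
\newcommand{\U}{\mathcal{U}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\Int}{\mathsf{int}}
\newcommand{\cl}{\mathsf{cl}}
\newcommand{\DMM}{\left[\partial \mathcal{M}\right]_-}
\newcommand{\DAM}{\left[\partial \mathcal{A}\right]_-}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}{Proposition}[section]

\begin{document}

\begin{flushleft}
{\Large\textbf{A Short Proof of the Barrier Theorem, with Corrected Final Conditions for the Admissible Set}}
\end{flushleft}
\begin{center}
Claude\\
Autonomous unpublished manuscript
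\end{center}

\section*{Abstract}
We give a short proof of the barrier theorem on which Esterhuizen, L\'evine and Streif base their study of the SIR and SEIR models, after correcting one clause that is false as printed. For the maximal robust positively invariant set (MRPI), the whole statement follows by differentiating one function at a maximum. For the admissible set, the minimum principle follows from convex separation and the implicit function theorem. Neither argument needs an added hypothesis or Pontryagin's principle. The false clause consists of the final conditions for the admissible set. We give counterexamples, and we prove these conditions when that set is tangent to the constraint set at the contact point, with a convex combination of gradients if several constraints are active. This tangency is automatic in both epidemic models when the compartments are positive, so there the theorem holds as printed.

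\section{Introduction}

Two sets describe how far the state constraints of a control system can be met. From the \emph{admissible set}, or viability kernel, some input respects them forever. From the \emph{maximal robust positively invariant set} (MRPI), every input does. The part of either boundary that lies strictly inside the constraints is called a \emph{barrier}. De Don\'a and L\'evine \cite{DonL13} derived a minimum principle for curves on the barrier of the admissible set, and Esterhuizen, Aschenbruck and Streif \cite{EstAS20} treated the MRPI. The paper \cite{ELS21} collects these results in its only theorem, Theorem~3.1, and uses it to construct both sets for epidemic models with a cap on the infectives. The theorem supplies an adjoint, a Hamiltonian condition along the curve, and \emph{final conditions} at the point where the curve meets the constraints.

The proof in \cite{DonL13} goes through compactness of the set of trajectories, a min--sup description of the boundary, needle variations at Lebesgue points, and Pontryagin's maximum principle. The most elementary proofs of that principle known to us, \cite{Kor14,DmiO16}, extend packets of needles to negative widths and apply a multiplier rule to each packet. The one in \cite{DmiO16} then combines the multipliers by compactness, and is written for piecewise continuous inputs. For measurable inputs, as explained there, ordinary needles call for a tool such as Brouwer's theorem. The alternative is the change of time of Dubovitskii and Milyutin, \cite{DubM65,DmiO18}.

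In this paper we argue directly from the definitions of the two sets, with measurable inputs. The barrier theorem then needs only three standard facts: smooth dependence for differential equations, separation of convex sets in finite dimension, and the ordinary implicit function theorem. Our contributions are these:
\begin{itemize}
\item For the MRPI we prove the entire theorem in a few lines.
\item For the admissible set we prove, with no added hypothesis, that a nonzero adjoint satisfies the Hamiltonian condition. No compactness of trajectories, fixed point theorem, multiplier rule or limit of multipliers is used.
\item The final conditions for the admissible set \emph{cannot} be proved as printed, since they are false. We prove them when the set itself, and not just the curve, is tangent to the constraint set. If several constraints are active, a convex combination must replace the single gradient.
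\item We verify this tangency for the SIR and SEIR models with positive compartments.
\end{itemize}

The devices we use are classical. The MRPI argument is a form of the usual one for problems with a free endpoint. Inserting and rescaling time is the idea of \cite{DubM65}, and \cite[Remark~4]{DmiO16} points out that insertion keeps the endpoint map smooth for measurable inputs. Showing that a cone of variations is not the whole space is the scheme of the original proof of the maximum principle (see the history in \cite{DmiO16}). Expanding the constraint along a perturbed curve is done in \cite[Section~6]{DonL13}. What we add is the short route from these devices to the barrier theorem, its correction, and the verification for the two models.

Section~\ref{sec_models} recalls the models and Section~\ref{sec_theory} states the theorem. The proof occupies Sections~\ref{sec_M} and~\ref{sec_A}. The tangency hypothesis is checked in Section~\ref{sec_further}, the counterexamples are in Section~\ref{sec_examples}, and Section~\ref{sec_discussion} closes with a discussion.

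\section{The SIR and SEIR Models}\label{sec_models}

The admissible sets studied in \cite{ELS21} are those of the SIR model
\begin{equation}\label{SIR}
\dot S=-\beta SI,\qquad \dot I=\beta SI-\gamma I,
\end{equation}
with input $\beta\in[\beta_{\min},\beta_{\max}]$, and of the SEIR model
\begin{equation}\label{SEIR}
\dot S=-\beta SI,\qquad \dot E=\beta SI-\eta E,\qquad \dot I=\eta E-\gamma I,
\end{equation}
with input $(\beta,\gamma)\in[\beta_{\min},\beta_{\max}]\times[\gamma_{\min},\gamma_{\max}]$. Here $S$, $E$ and $I$ are the susceptible, exposed and infective proportions, all rates are positive, and the constraint is the cap $I-I_{\max}\le0$.

We take the open positive orthant as state space. The compartments stay positive and their sum decreases, so solutions exist for all future time. The normalisation of the sum to at most one is preserved and plays no role.

\section{The Barrier Theorem}\label{sec_theory}

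On an open set $X\subset\RR^n$, consider
\begin{equation}\label{sys}
\dot x=f(x,u),\qquad g_i(x)\le0,\quad i=1,\dots,p.
\end{equation}
The input belongs to $\U$, the set of measurable functions from $[t_0,\infty[$ to a compact set $U\subset\RR^m$.
\begin{description}
\item[Assumptions]
\end{description}
\begin{itemize}
\item[(A1)] $f$ and $\partial f/\partial x$ are continuous on $X\times U$.
\item[(A2)] Every solution exists, in $X$, for all future time.
\item[(A3)] Each set $f(x,U)$ is convex.
\item[(A4)] Each $g_i$ is $\mathcal C^1$, and $Dg_i\ne0$ where $g_i=0$.
\end{itemize}
These follow from the assumptions of \cite{ELS21}. There $g_i=0$ is required to define a hypersurface, which we read as $Dg_i\neq0$, since $Dg_i$ is to be a value of a nonzero adjoint. We use (A3) only in the last paragraph of Section~\ref{sec_A}.

Let $G$ be the set where all $g_i\le0$, let $G_-$ be the open set where all $g_i<0$, and put $G_0\triangleq G\setminus G_-$. Write $\II(x)\triangleq\{i:g_i(x)=0\}$ and $L_fg(x,v)\triangleq Dg(x)f(x,v)$. Closures and boundaries are taken in $X$.

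\begin{definition}
The \emph{admissible set} $\A$ (resp.\ the \emph{MRPI} $\M$) consists of the initial states whose solution stays in $G$ forever for some (resp.\ every) $u\in\U$. The \emph{barriers} are $\DAM\triangleq\partial\A\cap G_-$ and $\DMM\triangleq\partial\M\cap G_-$. A \emph{barrier curve} is an integral curve $\bar x:[t_0,\bar t]\to X$, $t_0<\bar t$, with input $\bar u$, that lies in the barrier for $t<\bar t$ and ends at $z\triangleq\bar x(\bar t)\in G_0$.
\end{definition}

\begin{definition}\label{def_tangent}
For $z\in G_0$ let $C\triangleq\{\xi: Dg_i(z)\xi<0\ \ \forall i\in\II(z)\}$. We call $\A$ \emph{tangent to $G$ at $z$} if $C\neq\emptyset$ and each $\xi\in C$ admits an $\ee>0$ such that
\[
z+h\xi'\in\A\qquad\text{whenever }0<h<\ee\text{ and }\|\xi'-\xi\|<\ee .
\]
\end{definition}
In words, directions that point strictly into $G$ also point strictly into $\A$. The displayed points form an open set, so they lie in $\Int(\A)$.

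Along a barrier curve, the adjoint equation and the two Hamiltonian conditions are
\begin{gather}
\dot\lambda(t)=-\Big(\frac{\partial f}{\partial x}(\bar x(t),\bar u(t))\Big)^{\!\top}\lambda(t),\label{adj}\\
\min_{v\in U}\lambda(t)^\top f(\bar x(t),v)=\lambda(t)^\top f(\bar x(t),\bar u(t))=0\quad\text{a.e.},\label{Hmin}\\
\max_{v\in U}\lambda(t)^\top f(\bar x(t),v)=\lambda(t)^\top f(\bar x(t),\bar u(t))=0\quad\text{a.e.}\label{Hmax}
\end{gather}
Inputs matter only up to null sets, so the value $\bar u(\bar t)$ needs a convention. We take an essential cluster value from the left: every set of full measure contains times $t_k\uparrow\bar t$ with $\bar u(t_k)\to\bar u(\bar t)$. Such a value exists because $U$ is compact, and it is the left limit when there is one. By continuity, if \eqref{Hmin} or \eqref{Hmax} holds almost everywhere, then it also holds at $\bar t$.

\begin{theorem}\label{thm}
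Assume (A1)--(A4).
\begin{itemize}
\item[(i)] Let $\bar x$ be a barrier curve of $\M$, and let $i^\star\in\II(z)$ be arbitrary. The solution of \eqref{adj} on $[t_0,\bar t]$ with $\lambda(\bar t)=Dg_{i^\star}(z)^\top$ is nonzero and satisfies \eqref{Hmax}, and
\begin{equation}\label{ultM}
\max_{v\in U}\max_{i\in\II(z)}L_fg_i(z,v)=L_fg_{i^\star}(z,\bar u(\bar t))=0 .
\end{equation}
\item[(ii)] Let $\bar x$ be a barrier curve of $\A$. Some nonzero solution of \eqref{adj} on $[t_0,\bar t]$ satisfies \eqref{Hmin}.
\item[(iii)] Suppose in (ii) that $\A$ is tangent to $G$ at $z$. Then there are weights $\mu_i\ge0$, $i\in\II(z)$, with sum one, such that we may take $\lambda(\bar t)=\sum_i\mu_iDg_i(z)^\top$, and
\begin{equation}\label{ultA}
\min_{v\in U}\max_{i\in\II(z)}L_fg_i(z,v)=\sum_i\mu_iL_fg_i(z,\bar u(\bar t))=0 .
\end{equation}
\end{itemize}
\end{theorem}

\begin{remark}
Theorem~3.1 of \cite{ELS21} concerns barrier curves that meet $G_0$ tangentially. It asserts (i) and (ii). It also asserts the conclusion of (iii), with all the weight on one active index and with no hypothesis on $\A$. Section~\ref{sec_examples} shows that neither our hypothesis nor the weights can be dropped. With one active constraint, the conclusion of (iii) is exactly the printed one.
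\end{remark}

We use smooth dependence in its usual form, see for example \cite{Son98}. Suppose the right-hand side of a differential equation is measurable in $t$, is $\mathcal C^1$ in the state and in finitely many parameters, and is bounded on compact sets together with that derivative. Then, near a given solution on a compact interval, the solution is a $\mathcal C^1$ function, for the uniform norm, of the parameters and of its value at a given time. Its derivative solves the linearised equation.

In particular, let $P_t$ send the state at time $t$ to the state at time $\bar t$ under $\bar u$, and put $\Phi(t)\triangleq DP_t(\bar x(t))$. This matrix is invertible, $\Phi(\bar t)$ is the identity, and $\dot\Phi=-\Phi\,\frac{\partial f}{\partial x}(\bar x,\bar u)$. Hence the solutions of \eqref{adj} are
\begin{equation}\label{transport}
\lambda(t)=\Phi(t)^\top\lambda(\bar t).
\end{equation}

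\section{Carrying out the Proof for the MRPI (Part (i))}\label{sec_M}

\begin{proof}[Proof of (i)]
The set $\M$ is closed by continuous dependence, so it contains the whole curve $\bar x$. No integral curve leaves $\M$, because inputs can be concatenated.

Fix $t$ and put $\varphi\triangleq g_{i^\star}\circ P_t$. By the definition of $\M$ and by \eqref{transport},
\[
\varphi\le0\ \text{ on }\M,\qquad \varphi(\bar x(t))=0,\qquad D\varphi(\bar x(t))=\lambda(t)^\top .
\]
The curve that starts at $\bar x(t)$ with a constant input $v$ stays in $\M$. The right derivative of $\varphi$ along it therefore gives $\lambda(t)^\top f(\bar x(t),v)\le0$. The function $\sigma\mapsto\varphi(\bar x(\sigma))$ has a maximum at $\sigma=t$. So $\lambda(t)^\top f(\bar x(t),\bar u(t))=0$ at each interior $t$ where $\dot{\bar x}(t)=f(\bar x(t),\bar u(t))$. This is \eqref{Hmax}, and $\lambda\neq0$ by (A4). Reading \eqref{Hmax} at $\bar t$ for every active index gives \eqref{ultM}.
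\end{proof}

\section{Carrying out the Proof for the Admissible Set (Parts (ii) and (iii))}\label{sec_A}

\subsection{Pausing and Hastening the Input}

Let $\bar x$ be a barrier curve of $\A$, and put $x_0\triangleq\bar x(t_0)$. Let $K$ be the cone of finite nonnegative combinations of the vectors
\begin{equation}\label{gens}
\Phi(\tau)f(\bar x(\tau),v)\quad\text{and}\quad-\int_{t_0}^{\tau}\Phi(t)f(\bar x(t),\bar u(t))\,dt,
\qquad \tau\in[t_0,\bar t[,\ v\in U .
\end{equation}
Its role is this:
\begin{equation}\label{dual}
\text{if }q^\top\xi\ge0\text{ for all }\xi\in K,\text{ then }\lambda=\Phi^\top q\text{ satisfies \eqref{Hmin}.}
\end{equation}
Indeed, the vectors of the first kind give $\lambda(t)^\top f(\bar x(t),v)\ge0$ for all $t<\bar t$ and all $v$. Those of the second kind show that the nonnegative function $\lambda^\top f(\bar x,\bar u)$ has nonpositive integrals, so it vanishes almost everywhere.

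\begin{proposition}\label{prop_F}
Let $k_1,\dots,k_N$ be vectors from \eqref{gens}, with times $\tau_j<b<\bar t$. There is a $\mathcal C^1$ map $F(x,s)$, defined near $(x_0,0)\in X\times\RR^N$, such that
\[
F(x_0,0)=\bar x(b),\qquad \Phi(b)\frac{\partial F}{\partial s_j}(x_0,0)=k_j,
\]
and
\begin{equation}\label{back}
\text{if all }s_j\ge0\text{ and }F(x,s)\in\A,\text{ then }x\in\A .
\end{equation}
\end{proposition}
\begin{proof}
Run $\dot y=f(y,\bar u(t))$ from $x$ over $[t_0,b]$, with two modifications.
\begin{itemize}
\item \emph{Pause.} For each $k_j$ of the first kind, with value $v_j$, stop the clock at $\tau_j$ and follow the flow of $f(\cdot,v_j)$ for a duration $s_j$. Break ties in a fixed order.
\item \emph{Hasten.} Multiply $f(y,\bar u(t))$ by $1-\sum s_j$, the sum being over the $k_j$ of the second kind with $\tau_j>t$.
\end{itemize}
Let $F(x,s)$ be the state reached. It is a composition of finitely many flows, so it is $\mathcal C^1$ for small $s_j$ of either sign. To compute a partial derivative, set the other parameters to zero. A pause gives $k_j$ by the chain rule. For a hastening, the variation $\zeta=\partial y/\partial s_j$ starts at zero, and $\frac{d}{dt}(\Phi\zeta)$ equals $-\Phi f(\bar x,\bar u)$ before $\tau_j$ and zero afterwards. This again gives $k_j$.

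If all $s_j\ge0$, the path is an integral curve of \eqref{sys}: the pauses run forwards, and a positive piecewise constant factor only rescales time. For $(x,s)$ near $(x_0,0)$ the path stays close to the compact set $\bar x([t_0,b])\subset G_-$, hence in $G_-$. This gives \eqref{back}.
\end{proof}

\subsection{The Minimum Principle}

\begin{proof}[Proof of (ii)]
A convex cone other than $\RR^n$ lies in a closed half-space through the origin. By \eqref{dual}, it is enough to show that $K\ne\RR^n$.

Suppose $K=\RR^n$. Choose finitely many vectors \eqref{gens} whose nonnegative combinations include a basis and its negative, and take the corresponding $F$. Then $L\triangleq\frac{\partial F}{\partial s}(x_0,0)$ maps the nonnegative orthant onto $\RR^n$. Let $B$ be a right inverse of $L$. With $\mathbf 1=(1,\dots,1)^\top$, choose $c'\ge0$ such that $Lc'=-L\mathbf 1$. Then $c\triangleq c'+\mathbf 1$ has positive entries and $Lc=0$.

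By the implicit function theorem, the equation
\[
F(x,hc+Bw)=y
\]
has a $\mathcal C^1$ solution $w(x,y,h)$ near $(x_0,\bar x(b),0)$. At that point $w=0$ and $\partial w/\partial h=-Lc=0$. So for $(x,y)=(x_0,\bar x(b))$ and a small fixed $h>0$, the vector $hc+Bw=hc+o(h)$ has positive entries. By continuity, this remains true for all $x$ near $x_0$ and all $y$ near $\bar x(b)$.

Since $\bar x(b)\in\partial\A$, we may take such a $y$ in $\A$. By \eqref{back}, every $x$ near $x_0$ is then in $\A$, which contradicts $x_0\in\partial\A$.
\end{proof}

\subsection{The Final Conditions}

\begin{proposition}\label{prop_clear}
Let $y$ be an integral curve in $G$, on a compact interval, that meets $G_0$ only at time $\bar t$, at the point $z$. Let $y_k$ be integral curves with the same input and interval such that $y_k(\bar t)=z+h_k\xi+o(h_k)$, where $h_k\downarrow0$ and $\xi\in C$. Then $y_k$ lies in $G_-$ for large $k$.
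\end{proposition}
\begin{proof}
Uniformly in $t$, we have $y_k(t)=y(t)+h_k\zeta(t)+o(h_k)$, with $\zeta$ continuous and $\zeta(\bar t)=\xi$. For $i\in\II(z)$, for $t$ in a small fixed neighbourhood of $\bar t$, and for large $k$,
\[
g_i(y_k(t))\le h_kDg_i(y(t))\zeta(t)+o(h_k)<0 .
\]
For all other pairs $(i,t)$, the values $g_i(y(t))$ lie below a negative constant.
\end{proof}

\begin{proof}[Proof of (iii)]
We claim that $K\cap C=\emptyset$. Suppose $\xi=\sum c_jk_j\in C$ with $c_j\ge0$, and take the corresponding $F$. Then
\[
P_b(F(x_0,hc))=z+h\xi+o(h).
\]
For a suitably small $h>0$, the curve driven by $\bar u$ on $[b,\bar t]$ from $F(x_0,hc)$ stays in $G_-$ by Proposition~\ref{prop_clear}. It ends in $\Int(\A)$ by tangency. Both properties persist for the curve from $F(x,hc)$ when $x$ is near $x_0$. So $F(x,hc)\in\A$, and \eqref{back} gives $x_0\in\Int(\A)$, a contradiction.

The image of $K$ under $\xi\mapsto(Dg_i(z)\xi)_{i\in\II(z)}$ is therefore a convex cone that misses the open negative orthant. Separation gives weights $\mu_i\ge0$, with sum one, such that $q\triangleq\sum\mu_iDg_i(z)^\top$ satisfies $q^\top\xi\ge0$ on $K$. Also $q\ne0$, since $q^\top\xi<0$ on $C\ne\emptyset$. Now \eqref{dual} gives \eqref{Hmin}, which at $\bar t$ reads
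\[
\min_{v\in U}\sum_i\mu_iL_fg_i(z,v)=\sum_i\mu_iL_fg_i(z,\bar u(\bar t))=0 .
\]
If only one constraint is active, this is \eqref{ultA}.

In general it shows that the left side of \eqref{ultA} is nonnegative. Suppose that side is positive. The set $\{(L_fg_i(z,v))_{i\in\II(z)}:v\in U\}$ is compact, is convex by (A3), and misses the closed negative orthant. Strict separation gives a nonnegative combination $\psi$ of the active $g_i$ with $L_f\psi(z,v)>0$ for all $v$. So there are $\delta,T>0$ such that, from every state near $z$ and for every input, $\psi$ increases at rate at least $\delta$ for a time $T$. Since $\psi(z)=0$ and $\psi\le0$ on $G$, no state close enough to $z$ is admissible. This contradicts $z\in\cl(\A)$.
\end{proof}

\section{Further Results on the Tangency Hypothesis}\label{sec_further}

Theorem~\ref{thm} is now proved. We next show that the hypothesis of (iii) always holds for the models of Section~\ref{sec_models}. They have a single constraint, so $C\ne\emptyset$ and (iii) then yields the final conditions as printed in \cite{ELS21}.

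\begin{proposition}\label{prop_last}
Let $z\in G_0$ with $C\ne\emptyset$. Suppose some integral curve starts at $z$ at time $\bar t$, lies in $G_-$ on an interval $]\bar t,T]$, and ends in $\Int(\A)$. Then $\A$ is tangent to $G$ at $z$.
\end{proposition}
\begin{proof}
Otherwise there are $h_k\downarrow0$ and $\xi_k\to\xi\in C$ with $z+h_k\xi_k\notin\A$. Apply the input of the given curve from these points. For large $k$ the solutions stay in $G_-$, by Proposition~\ref{prop_clear}, and end in $\A$. This is a contradiction.
\end{proof}

\subsection{SIR Model}

The sets of this model are known explicitly, \cite{AvrFG21}, but a direct check is brief.

\begin{proposition}
For \eqref{SIR} on the positive orthant, $\A$ is tangent to $G$ at the end point $z$ of each of its barrier curves.
\end{proposition}
\begin{proof}
If $\beta_{\min}S>\gamma$ at $z$, then $\dot I>0$ there for every input. As at the end of Section~\ref{sec_A}, this contradicts $z\in\cl(\A)$. So $\beta_{\min}S\le\gamma$ at $z$. Since $S$ strictly decreases, the curve from $z$ with input $\beta_{\min}$ immediately enters the open set $\{\beta_{\min}S<\gamma,\ I<I_{\max}\}$. This set is invariant under that input, so it lies in $\Int(\A)$. Proposition~\ref{prop_last} applies.
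\end{proof}

\subsection{SEIR Model}

Here we use the classical comparison argument for cooperative systems, after matching two curves at equal values of $S+E$. Put $u^*=(\beta^*,\gamma^*)\triangleq(\beta_{\min},\gamma_{\max})$. Saturation of the barrier input at this value was observed numerically in \cite{ELS21}.

\begin{proposition}
For \eqref{SEIR} on the positive orthant, $\A$ is the set of states from which the constant input $u^*$ maintains the cap. Along each barrier curve of $\A$ we have $\bar u=u^*$ almost everywhere, and $\A$ is tangent to $G$ at the end point $z$.
\end{proposition}
\begin{proof}
Take $t_0=0$. Let $(S,E,I)$ be a solution with any input $u=(\beta,\gamma)$, and let $(S^*,E^*,I^*)$ be the solution with input $u^*$ from the same state. Let $\theta$ be the maximal solution of $\dot\theta=E(t)/E^*(\theta)$, $\theta(0)=0$, and evaluate the starred compartments at $\theta(t)$.

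Both $S+E$ and $S^*+E^*$ then have derivative $-\eta E$, so they are equal. Put $\Delta_E\triangleq E-E^*=S^*-S$ and $\Delta_I\triangleq I-I^*$. Using $\dot\theta=1+\Delta_E/E^*$, we get
\begin{align*}
\dot\Delta_E&=\beta SI-\beta^*S^*I^*\dot\theta=-\beta^*I^*\Big(1+\frac{S^*}{E^*}\Big)\Delta_E+\beta^*S\,\Delta_I+(\beta-\beta^*)SI,\\
\dot\Delta_I&=\gamma^*I^*\dot\theta-\gamma I=\gamma^*\frac{I^*}{E^*}\Delta_E-\gamma^*\Delta_I+(\gamma^*-\gamma)I .
\end{align*}
This is a linear system with zero initial value and nonnegative forcing. Its off-diagonal coefficients are positive, so its transition matrices over positive times have positive entries. Hence $\Delta_E,\Delta_I\ge0$, and
\begin{equation}\label{strict}
\Delta_I(t)>0\quad\text{unless }u=u^*\text{ a.e.\ on }[0,t].
\end{equation}
Since $\dot\theta\ge1$, the maximal solution $\theta$ takes every nonnegative value. Thus $\sup I^*\le\sup I$. This proves the description of $\A$, which also shows that $\A$ is closed.

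Next we recall some familiar facts about the input $u^*$ (compare \cite{Sau21}). We have $\frac{d}{dt}(E+I)=(\beta^*S-\gamma^*)I$, so the open set
\[
O\triangleq\{\beta^*S<\gamma^*,\ E+I<I_{\max}\}
\]
is invariant and lies in $\Int(\A)$. Every curve with input $u^*$ enters $O$. Indeed, $E$ and $I$ are integrable, because the positive quantities $S+E$ and $S+E+I$ decrease at rates $\eta E$ and $\gamma^*I$. So $\liminf(E+I)=0$, which also forces the decreasing function $\beta^*S$ below $\gamma^*$.

Now let $\bar x$ be a barrier curve from $x_0$. Since $z\in\A$, we can extend $\bar u$ so as to maintain the cap forever. The curve from $x_0$ with input $u^*$ also maintains the cap. It must touch the cap, for otherwise it and all nearby curves would reach $O$ within $G_-$, giving $x_0\in\Int(\A)$. When $\theta(t)$ equals its first contact time, the comparison with $\bar x$ gives $\Delta_I(t)\le0$. By \eqref{strict}, $\bar u=u^*$ a.e.\ on $[0,t]$. So the two curves coincide there, and $t=\theta(t)=\bar t$.

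Finally, along the curve with input $u^*$, the derivative $w\triangleq\dot I$ satisfies
\[
\dot w=-(\eta+\gamma^*)w+\eta(\beta^*S-\gamma^*)I .
\]
At $\bar t$ the function $I$ has a maximum, so $w=0$ and $\dot w\le0$, and hence $\beta^*S\le\gamma^*$. Afterwards $\beta^*S<\gamma^*$, so $w<0$. The curve therefore stays in $G_-$ after $\bar t$ and enters $O$. Proposition~\ref{prop_last} applies.
\end{proof}

\section{Examples}\label{sec_examples}

Both systems below are smooth, bounded and affine in the input, and they satisfy all the assumptions of \cite{ELS21}.

\subsection{An Incidental Contact}

Consider
\[
\dot x_1=1,\qquad \dot x_2=u\in[0,1],\qquad g(x)=(x_2+x_1^2)\big(x_2-(x_1-1)^2\big).
\]
The set $G$ is the region $-x_1^2\le x_2\le(x_1-1)^2$ between two disjoint parabolas. The curve $\bar x(t)=(t,0)$, with $\bar u=0$, stays in $G$ forever. No state with $x_1<1$ and $x_2>0$ is admissible, because $x_2$ is still positive when $x_1=1$. So $\bar x$ is a barrier curve of $\A$ on $[-1,0]$, and it meets $G_0$ tangentially at $z=0$.

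However, $Dg(z)=(0,-1)$, so $\min_vL_fg(z,v)=-1$. The adjoint with final value $Dg(z)^\top$ is constant, and its minimised Hamiltonian is $-1$ throughout. Both printed final conditions therefore fail, even with a single constraint. Part (ii) holds with $\lambda=(0,1)^\top$.

\subsection{Two Constraints Acting Together}

One might try to save the printed statement by assuming \eqref{ultA}, or by moving on to a later contact. Neither is enough. Let $a(r)=e^{1/r}$ for $r<0$ and $a(r)=0$ for $r\ge0$. For $d\in\{0,1\}$, consider
\begin{gather*}
\dot x_1=1,\qquad \dot x_2=a(x_1)u,\qquad \dot x_3=-a(x_1)u,\qquad u\in[-1,1],\\
g_1(x)=x_2-x_1^2,\qquad g_2(x)=x_3-(x_1-d)^2 .
\end{gather*}
The curve $\bar x(t)=(t,0,0)$, with $\bar u=0$, stays in $G$ forever. For every input, $x_2+x_3$ is constant, and both terms are frozen once $x_1\ge0$. So no state with $x_1<0$ and $x_2+x_3>0$ is admissible, and $\bar x$ is a barrier curve of $\A$ on $[-1,0]$.

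Every adjoint along it is constant, with Hamiltonian $\lambda_1+a(t)(\lambda_2-\lambda_3)v$. Thus \eqref{Hmin} forces $\lambda$ to be a multiple of $(0,1,1)^\top$. The active gradients at the contacts are $(0,1,0)$ and $(0,0,1)$, so neither can be the final value.
\begin{itemize}
\item For $d=1$ there are two contacts, at $t=0$ and $t=1$. At each of them one constraint is active and every input is tangent to it. The printed final value of the adjoint fails at both.
\item For $d=0$ we have $z=0$ and $C=\{\xi_2<0,\ \xi_3<0\}\subset\A$, so $\A$ is tangent to $G$ at $z$. Part (iii) holds only with $\mu_1=\mu_2=\frac12$. The weights are therefore needed.
\end{itemize}

\section{Discussion}\label{sec_discussion}

The two halves of the barrier theorem are less symmetric than they look. From the MRPI every input respects the constraints, so any contact maximises the active constraint and determines an adjoint. From the admissible set, a curve may touch a constraint that is not the reason, or not the only reason, why it lies on the barrier. The minimum principle holds regardless, but the final conditions need some further information, such as Definition~\ref{def_tangent}.

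For the SIR and SEIR models with positive compartments this information is automatic, so the backward integration used in \cite{ELS21} starts from correct final conditions. For other models, Proposition~\ref{prop_last} gives a sufficient test.

\begin{thebibliography}{10}

\bibitem{DonL13}
De Don\'a JA, L\'evine J. On barriers in state and input constrained nonlinear systems. SIAM J Control Optim. 2013;51(4):3208--3234. Numbering as in arXiv:1302.1225.

\bibitem{EstAS20}
Esterhuizen W, Aschenbruck T, Streif S. On maximal robust positively invariant sets in constrained nonlinear systems. Automatica. 2020;119:109044.

\bibitem{ELS21}
Esterhuizen W, L\'evine J, Streif S. Epidemic management with admissible and robust invariant sets. PLoS ONE. 2021;16(9):e0257598. Numbering as in arXiv:2109.05754.

\bibitem{Kor14}
Korytowski A. A simple proof of the maximum principle with endpoint constraints. Control Cybern. 2014;43(1).

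\bibitem{DmiO16}
Dmitruk AV, Osmolovskii NP. On the proof of Pontryagin's maximum principle by means of needle variations. J Math Sci. 2016;218(5):581--598. Numbering as in arXiv:1412.2363.

\bibitem{DubM65}
Dubovitskii AYa, Milyutin AA. Extremum problems in the presence of restrictions. USSR Comput Math Math Phys. 1965;5(3):1--80.

\bibitem{DmiO18}
Dmitruk AV, Osmolovskii NP. Variations of the $v$-change of time in problems with state constraints. Trudy Inst Mat Mekh UrO RAN. 2018;24(1):76--92.

\bibitem{Son98}
Sontag ED. Mathematical Control Theory: Deterministic Finite Dimensional Systems. 2nd ed. Springer; 1998.

\bibitem{AvrFG21}
Avram F, Freddi L, Goreac D. Optimal control of a SIR epidemic with ICU constraints and target objectives. arXiv:2108.10589; 2021.

\bibitem{Sau21}
Sauerteig P, Esterhuizen W, Wilson M, Ritschel TKS, Worthmann K, Streif S. Model predictive control tailored to epidemic models. arXiv:2111.06688; 2021.

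\end{thebibliography}

\end{document}
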